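\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries One Anchor, Fewer Problems:\\
A Short Proof of Logarithmic Regret for Stream-Native Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on a stream should be able to honor deletion requests and still have logarithmic regret.
The main theorem of Stewart's \emph{Mo' Memory, Mo' Problems} asserts this for an online L-BFGS learner with Gaussian deletions.
We show that the theorem is false for that algorithm: its regret can be linear in one dimension, even without deletions.
We then repair the algorithm and prove the asserted inequality, with the same constants, the same failure probability and no dependence on the dimension.
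The proof follows a single quadratic potential and uses no outside regret bound.
The repaired algorithm is certified at the original noise calibration, and its memory is bounded independently of the length of the stream.
\end{abstract}

\section{Introduction}

A deployed model receives new examples and requests to erase old ones through the same stream.
Every erasure disturbs what the model has learned, and the model must keep predicting while it recovers.
How much accuracy does this cost?

Stewart \cite[Theorem 1]{stewart} gives an answer for a learner and unlearner called the Memory Pair.
Suppose that the losses are $\lambda$-strongly convex and $G$-Lipschitz, the L-BFGS matrices satisfy $cI\preceq B_t\preceq CI$, and the step size is $\eta_t=1/(\lambda t)$.
Suppose also that at most $m$ deletions are made, using Gaussian noise of scale $\sigma$ calibrated to a budget $(\varepsilon^*,\delta^*)$.
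The claim is that, with probability at least $1-\delta^*-\delta_B$, the regret satisfies
\begin{equation}
R_T\;\le\;\frac{G^2}{\lambda c}(1+\ln T)+mG\sigma\sqrt{2\ln(1/\delta_B)}.
\tag{$\star$}\label{star}
\end{equation}

\textbf{For the algorithm of \cite{stewart} this claim is false, so it has no proof as stated.}
We prove the same inequality for a repaired algorithm.
Our parameter ranges are $c\le2$, $\varepsilon^*\le1$ and $\delta^*,\delta_B\le\frac12$.
The first is necessary, since no deterministic learner satisfies \eqref{star} when $c>2$.
The second is already assumed in the calibration of \cite{stewart}.
The third holds whenever the promised probability is at least $\frac12$.

\section{Stream-Native Learning}

The repair has three parts.
\begin{itemize}
\item \textit{An anchor.} The learner keeps one more vector, updated by implicit gradient descent. The L-BFGS step is projected onto a small ball around it.
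\item \textit{Noise on the scale of one example.} After $t$ insertions, a deletion adds the calibrated noise to $t$ times the anchor.
\item \textit{A temporary buffer.} Until a time $t_0$ that does not depend on $T$, examples are stored and deletions are exact. The buffer is then erased. It can be omitted at the cost of a factor of order $\sqrt d$ in the deletion term, where $d$ is the dimension.
\end{itemize}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Counterexamples.} The original insertion rule and the original deletion rule each cause linear regret (Theorem~\ref{thm:false}).
\item \textbf{Accuracy guarantees.} The repaired pair satisfies \eqref{star} for arbitrary deletion times and in every dimension (Theorem~\ref{thm:main}).
\item \textbf{Fidelity guarantees.} Its entire state is $(\varepsilon^*,\delta^*)$-certified after every deletion (Theorem~\ref{thm:cert}).
\end{enumerate}

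\paragraph{Design intuition.}
With step size $1/(\lambda t)$, an iterate behaves like an average of $t$ terms.
A displacement at time $t$ therefore lasts for about $t$ more rounds, which is why noise of constant size is ruinous.
For the same reason, one example moves the iterate by only about $1/t$, so noise of order $1/t$ hides it.
The two factors cancel.

\section{Preliminaries}

Let $W\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi_W$.
The losses $\ell_1,\dots,\ell_T$ are differentiable and satisfy, for all $x,y\in W$,
\[
\|\nabla\ell_t(x)\|\le G,\qquad
\ell_t(y)\ge\ell_t(x)+\langle\nabla\ell_t(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2 .
\]
In round $t$ the learner predicts $w_t$, and then $\ell_t$ is inserted.
At most $m$ deletion requests arrive between rounds, each naming a different earlier round.
The stream is arbitrary but fixed in advance.
As in \cite{stewart}, regret counts every loss, including those later deleted:
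\[
R_T=\sum_{t=1}^T\bigl(\ell_t(w_t)-\ell_t(w^*)\bigr),\qquad
w^*=\argmin_{w\in W}\sum_{t=1}^T\ell_t(w).
\]
Noise vectors $\xi\sim\mathcal N(0,\sigma^2I)$ are independent.
We use the $(\varepsilon^*,\delta^*)$ calibration written out in the appendix of \cite{stewart}, which divides the budget among $m\ge1$ Gaussian mechanisms of sensitivity $G/\lambda$:
\begin{equation}\label{eq:sigma}
\sigma=\frac{mG}{\lambda\varepsilon^*}\sqrt{2\ln(1.25m/\delta^*)},\qquad 0<\varepsilon^*\le1,\quad 0<\delta^*<1.
\end{equation}
We do not treat the separate zCDP accountant described in that paper.

\section{Related Work}

\subsection{Online (Quasi-)Newton and Implicit Methods}

The step size $1/(\lambda t)$ and the telescoping quadratic potential come from Hazan, Agarwal and Kale \cite{hak}.
Abernethy, Bartlett, Rakhlin and Tewari \cite{abrt} proved the matching lower bound, and Theorem~\ref{thm:false}(c) adapts their adversary.
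Our anchor uses the implicit update studied by Kulis and Bartlett \cite{kb}.

Mokhtari and Ribeiro \cite{mr} proved convergence of online L-BFGS for independent samples.
On an arbitrary stream, the preconditioner can be correlated with the next loss.
Theorem~\ref{thm:false}(a) exploits this, in the spirit of the periodic counterexample to Adam by Reddi, Kale and Kumar \cite{rkk}.

\subsection{Machine Unlearning and Certification}

Jain, Kothari and Thakurta \cite{jkt} showed that implicit gradient descent has sensitivity $O(1/t)$, and used this for private online learning.
Our Lemma~\ref{lem:stable} is a version of their observation.
Sekhari et al.\ \cite{sekhari} certify a deletion against retraining followed by an empty request, and we follow that convention.
Stewart's later paper \cite{stewart2} argues that curvature memory must be unlearned along with the parameters, and studies replay from a stored window.

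The closest result is due to Hu, Sch\"olkopf and Sanyal \cite{hss}.
They add Gaussian noise to online gradient descent at deletion times, and they represent deleted examples by skipped rounds.
We borrow both ideas.
For smooth, strongly convex losses they obtain expected regret $O(\ln T+d\,\mathrm{poly}(m))$ against a comparator that changes after each deletion.
Their certificate uses an argument similar to privacy amplification by iteration.

\paragraph{Our contribution relative to prior art.}
We know of no valid earlier proof of \eqref{star}.
The appendix of \cite{stewart} uses a Euclidean one-step inequality that fails for preconditioned steps, and it charges each noise vector for only one round.
Compared with \cite{hss}, our argument needs no smoothness and no R\'enyi divergences, and the certificate is a single application of the Gaussian mechanism.
Our regret bound concerns the fixed comparator of \cite{stewart}.
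It holds with high probability and is dimension-free.

\begin{definition}[Certified deletion]\label{def:cert}
The \emph{ideal replay} for request $j$ runs the same algorithm on the same stream, with the rounds named by requests $1,\dots,j$ made \emph{blank} from the start.
A blank round advances the clock and supplies no loss.
The requests still arrive.
Request $j$ is $(\varepsilon,\delta)$-\emph{certified} if the full states $X,X'$ of the real execution and the replay, just after that request, are $(\varepsilon,\delta)$-indistinguishable.
This means that $\Pr[X\in S]\le e^\varepsilon\Pr[X'\in S]+\delta$ for all measurable $S$, and likewise with $X$ and $X'$ exchanged.
\end{definition}

By post-processing, such a certificate extends to all later predictions.
It says nothing about predictions released before the request.

\section{Memory Pair}

\subsection{The Original Pair}

Let $B_t$ be the L-BFGS estimate of the Hessian.
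The updates in \cite{stewart} are
\begin{equation}\label{eq:orig}
\text{insert }\ell_t:\quad w\gets w-\eta_tB_t^{-1}\nabla\ell_t(w),
\qquad
\text{delete }\ell_u:\quad w\gets w+\eta_tB_t^{-1}\nabla\ell_u(w)+\xi .
\end{equation}
That paper also uses the symbol $B_t$ for the inverse estimate.
Our counterexamples apply under either reading, and with or without projection onto $W$.

\subsection{The Anchored Pair}

For $0<c\le2$, define the implicit step, the radius and the buffer length by
\[
P_t(z)=\argmin_{x\in W}\Bigl\{\ell_t(x)+\frac{\lambda(t-1)}2\|x-z\|^2\Bigr\},
\qquad
r_t=\Bigl(\frac1c-\frac12\Bigr)\frac{G}{\lambda t},
\]
\begin{equation}\label{eq:t0}
t_0=\Bigl\lceil 12\,(\lambda\sigma/G)^2\bigl(md+2\ln(1/\delta^*)\bigr)\Bigr\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{Anchored Memory Pair}\label{alg}
\begin{algorithmic}
\State Start with $t=0$, $z=w=w_1\in W$, an empty L-BFGS memory and an empty buffer.
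\Procedure{Insert}{}
  \State $t\gets t+1$; predict $w_t=w$; receive $\ell_t$
  \State $z\gets P_t(z)$
  \State $w\gets$ the projection of $w-\eta_tB_t^{-1}\nabla\ell_t(w)$ onto $\{x\in W:\|x-z\|\le r_{t+1}\}$
  \State update the L-BFGS memory
  \State store $\ell_t$ in the buffer if $t<t_0$; erase the buffer if $t=t_0$
\EndProcedure
\Procedure{Delete}{$u$}
  \If{$t<t_0$} \Comment{early request}
    \State make entry $u$ of the buffer blank
    \State recompute $z$ from $w_1$, applying $P_s$ in order for the nonblank $s\le t$
  \Else \Comment{late request}
    \State $z\gets\Pi_W(z+\xi/t)$, where $\xi\sim\mathcal N(0,\sigma^2I)$
  \EndIf
  \State $w\gets z$; reset the L-BFGS memory
\EndProcedure
\end{algorithmic}
\end{algorithm}

In a replay, a blank round skips the updates of $z$, $w$ and the L-BFGS memory, and its buffer entry is blank.

The repair has costs.
Each insertion solves a convex problem involving one loss, and each early request repeats fewer than $t_0$ such steps.
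Only from time $t_0$ onward is the storage the $O(d\tau)$ of \cite{stewart}, where $\tau$ is the number of curvature pairs.

\section{Theoretical Evaluation}

We state the results here and prove them in the appendix.

\subsection{Why the Original Statement Fails}

\begin{theorem}[Counterexamples]\label{thm:false}
Each of the following occurs under the hypotheses of \cite[Theorem 1]{stewart}.
\begin{enumerate}
\item[(a)] With $d=\lambda=c=1$, $G=C=2$ and no deletions, the updates \eqref{eq:orig} have $R_T\ge T/75$ for all even $T$.
\item[(b)] With $d=\lambda=G=c=C=1$, any fixed $\sigma>0$ and one deletion after round $n$, they have $R_{2n}\ge\frac n8\min(1,\xi^2)$. The probability of \eqref{star} therefore tends to zero as $n\to\infty$.
\item[(c)] For every $c>2$ and every deterministic learner, some stream with $d=2$ and no deletions violates \eqref{star} for large $T$.
\end{enumerate}
\end{theorem}

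\subsection{Convergence Under $\lambda$-Strong Convexity}

\begin{theorem}[Logarithmic cumulative regret with $m$ deletions]\label{thm:main}
Let $0<c\le2$, $\sigma>0$ and $\delta^*,\delta_B\in(0,1)$.
On a stream with $a$ early and $k$ late requests, where $a+k\le m$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_T\le\frac{G^2}{\lambda c}(1+\ln T)+\frac{a^2G^2}{\lambda}+G\sigma\sqrt{2k\ln(1/\delta_B)}
\end{equation}
with probability at least $1-\delta^*-\delta_B$.
If $\sigma$ is calibrated by \eqref{eq:sigma} and $\delta^*,\delta_B\le\frac12$, this implies \eqref{star}.
\end{theorem}

The proof allows any invertible matrices $B_t$, and $c$ enters only through the radius $r_t$.
The theorem thus shows that the projected L-BFGS step is safe.
It does not show that curvature information helps.

\subsection{Fidelity and Memory}

\begin{theorem}[Stream-wide fidelity]\label{thm:cert}
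With $\sigma$ as in \eqref{eq:sigma} and any buffer length $t_0\ge1$, every request handled by Algorithm~\ref{alg} is $(\varepsilon^*,\delta^*)$-certified.
\end{theorem}

\begin{corollary}[No buffer]\label{cor}
Let $0<c\le2$ and take $t_0=1$, so that every deletion is a Gaussian perturbation and no example is stored.
Then, for every realization of the noise,
\[
R_T\le\frac{G^2}{\lambda c}(1+\ln T)+G\sum_j\|\xi_j\| .
\]
With probability at least $1-\delta_B$, the last term is at most $G\sigma\sqrt{2m^2d+4m\ln(1/\delta_B)}$.
For this variant, the order $\sqrt d$ cannot be improved.
\end{corollary}

\section{Conclusion}

The bound proposed in \cite{stewart} is attainable with certified deletions and bounded memory, although the algorithm proposed there does not attain it.
In the anchored pair, every event is charged to one potential, and a late deletion costs a centered Gaussian plus a term of order $1/t$.
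We leave open whether a certified algorithm can achieve the dimension-free bound while storing only $O(\tau)$ vectors from the first round.

\section{Appendix}

\subsection{Two Consequences of Strong Convexity}

\begin{lemma}\label{lem:sc}
Let $F$ be differentiable and $\mu$-strongly convex on $W$, with minimizer $x^*$.
For every $x\in W$,
\[
\frac\mu2\|x-x^*\|^2\le F(x)-F(x^*)\le\frac{\|\nabla F(x)\|^2}{2\mu}.
\]
In particular, $\|x-x^*\|\le\|\nabla F(x)\|/\mu$.
\end{lemma}

\begin{proof}
The left inequality is strong convexity at $x^*$, where $\langle\nabla F(x^*),x-x^*\rangle\ge0$.
Strong convexity at $x$ gives $F(x)-F(x^*)\le\|\nabla F(x)\|\rho-\frac\mu2\rho^2$ with $\rho=\|x-x^*\|$.
Maximizing over $\rho$ gives the right inequality.
\end{proof}

The objective that defines $P_t(z)$ is $\lambda t$-strongly convex, and its gradient at $z$ is $\nabla\ell_t(z)$.
Applying the lemma to this objective, and to the average of all $T$ losses, gives
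\begin{equation}\label{eq:dist}
\|P_t(z)-z\|\le\frac{G}{\lambda t},\qquad \|z-w^*\|\le\frac G\lambda\qquad\text{for all }z\in W.
\end{equation}

\begin{lemma}[Influence of blank rounds]\label{lem:stable}
Consider two executions of Algorithm~\ref{alg} that use the same noise and differ only in which rounds are blank.
Assume that no early request moves either anchor.
If $b$ of the first $t$ rounds are blank in at least one execution, then the anchors at clock $t$ satisfy $t\|z-z'\|\le bG/\lambda$.
\end{lemma}

\begin{proof}
Let $F,F'$ be the objectives that define $x=P_t(z)$ and $x'=P_t(z')$.
By Lemma~\ref{lem:sc},
\[
\lambda t\|x-x'\|^2\le F(x')-F(x)+F'(x)-F'(x')=\lambda(t-1)\langle z-z',x-x'\rangle ,
\]
so $t\|x-x'\|\le(t-1)\|z-z'\|$.

Now induct over events, following the distance between the anchors multiplied by the clock.
We have just seen that a round with no blank does not increase this quantity.
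A round that is blank in one execution adds at most $G/\lambda$, by \eqref{eq:dist} and the triangle inequality.
A round that is blank in both adds $\|z-z'\|$.
This is at most $G/\lambda$ by induction, because the anchors start equal and $b$ never exceeds the clock.
A late request adds nothing, because $\Pi_W$ is nonexpansive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Logarithmic Cumulative Regret}

\begin{proof}
Let $\Phi=\frac{\lambda t}2\|z-w^*\|^2$, where $t$ and $z$ are the current clock and anchor.
This potential starts at zero and is never negative.
Write $\Delta\Phi$ for its change during an event.

\medskip\noindent\textbf{Insertions.}
Let $z$ be the anchor before round $t$, and let $F$ be the objective that defines $x=P_t(z)$.
The two inequalities of Lemma~\ref{lem:sc} give
\[
\ell_t(z)-\frac{G^2}{2\lambda t}\;\le\;F(x)\;\le\;F(w^*)-\frac{\lambda t}2\|x-w^*\|^2\;=\;\ell_t(w^*)-\Delta\Phi .
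\]
Since $\|w_t-z\|\le r_t$, we have $\ell_t(w_t)\le\ell_t(z)+Gr_t$, and hence
\[
\ell_t(w_t)-\ell_t(w^*)+\Delta\Phi\le\frac{G^2}{\lambda ct}.
\]
This settles $T=1$.
For $T\ge2$ we have $\sum_{t\le T}1/t\le\frac32+\ln\frac T2\le\frac56+\ln T$, so summing over events gives
\begin{equation}\label{eq:sum}
R_T\le\frac{G^2}{\lambda c}\Bigl(\frac56+\ln T\Bigr)+\sum_{\text{requests}}\Delta\Phi .
\end{equation}

\noindent\textbf{Early requests.}
Suppose a request moves the anchor from $z$ to $z'$.
Factoring the difference of squares and using \eqref{eq:dist}, we get
\begin{equation}\label{eq:move}
\Delta\Phi\le Gt\,\|z'-z\| .
\end{equation}
For the $i$th early request, $z$ and $z'$ are the anchors of two request-free executions, in which the rounds named by the first $i-1$ and the first $i$ requests are blank.
Lemma~\ref{lem:stable} gives $\Delta\Phi\le iG^2/\lambda$.
The early requests therefore cost at most $a^2G^2/\lambda$ in total.

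\medskip\noindent\textbf{Late requests.}
Assume $k\ge1$, since otherwise there is nothing to bound.
Projection does not increase the distance to $w^*$, so
\[
\Delta\Phi\le\lambda\langle z-w^*,\xi\rangle+\frac{\lambda\|\xi\|^2}{2t_0}.
\]
The point $w^*$ is not random.
Given the past, the first term is therefore a centered Gaussian, and its variance is at most $G^2\sigma^2$ by \eqref{eq:dist}.
The sum $M$ of these $k$ terms satisfies $\mathbb E e^{\theta M}\le e^{k\theta^2G^2\sigma^2/2}$ for all $\theta$.
By Chernoff's bound, $M\le G\sigma\sqrt{2k\ln(1/\delta_B)}$ except with probability $\delta_B$.

For the second terms, put $Q=\sum_j\|\xi_j\|^2/\sigma^2$.
Then $\mathbb Ee^{Q/4}=2^{kd/2}\le e^{md/2}$, so Markov's inequality gives
\begin{equation}\label{eq:chi}
\Pr\bigl[Q>2md+4\ln(1/\delta)\bigr]\le\delta\qquad(0<\delta<1).
\end{equation}
By \eqref{eq:t0}, except with probability $\delta^*$, the second terms total at most $G^2/(12\lambda)\le G^2/(6\lambda c)$.
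Substituting these bounds into \eqref{eq:sum} proves \eqref{eq:main}.

\medskip\noindent\textbf{Calibration.}
If $\delta^*,\delta_B\le\frac12$, then \eqref{eq:sigma} gives $\sigma\sqrt{2\ln(1/\delta_B)}\ge mG/\lambda\ge aG/\lambda$.
The last two terms of \eqref{eq:main} are then at most $(a+\sqrt k)\,G\sigma\sqrt{2\ln(1/\delta_B)}$.
Since $a+\sqrt k\le m$, we obtain \eqref{star}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}: Stream-Wide Fidelity}

We use the Gaussian mechanism \cite[Theorem A.1]{dr}, with its boundary cases obtained by continuity.
Let $0<\varepsilon\le1$, $0<\delta<1$, $\|v-v'\|\le s$ and $\sigma\ge s\sqrt{2\ln(1.25/\delta)}/\varepsilon$.
Then $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ are $(\varepsilon,\delta)$-indistinguishable.

\begin{proof}
After an early request, the state is determined by the clock and the buffer.
These agree in the real execution and the replay, so the deletion is exact.

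Now consider a late request.
By the previous paragraph, we may replace the real execution by one in which the rounds named by early requests were blank from the start.
No early request moves the anchor in this execution or in the replay.
Give both executions the same earlier noise vectors, and condition on those vectors.
By Lemma~\ref{lem:stable}, the anchors just before the request satisfy $\|tz-tz'\|\le mG/\lambda$.
By \eqref{eq:sigma}, $tz+\xi$ and $tz'+\xi$ are then $(\varepsilon^*,\delta^*)$-indistinguishable.

The two new states are the same function of these vectors: divide by $t$, project onto $W$, copy the result to $w$, and leave the buffer and the L-BFGS memory empty.
Averaging over the earlier noise completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}: No Buffer}

\begin{proof}
A request moves the anchor by at most $\|\xi\|/t$, so \eqref{eq:move} gives $\Delta\Phi\le G\|\xi\|$.
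The first bound follows from \eqref{eq:sum}, with $T=1$ handled as before.
The second follows from $\sum_j\|\xi_j\|\le\sigma\sqrt{mQ}$ and \eqref{eq:chi}.

For sharpness, take $\ell_t(w)=\frac12\|w\|^2$ on the unit ball, with $\lambda=G=c=1$ and $w_1=0$.
Then $P_t(z)=(1-1/t)z$.
Make one request after round $n=\lfloor\sigma\sqrt d/2\rfloor$.
With probability tending to one as $d\to\infty$, we have $\|\xi\|\ge n$, and the anchor moves to the unit sphere.
Before each round $t\in(n,2n]$ its norm is $n/(t-1)\ge\frac12$, so $\|w_t\|\ge\frac12-r_t\ge\frac14$.
Hence $R_{2n}\ge n/32$, whereas the logarithmic term is $O(\ln d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}: Counterexamples}

\begin{proof}
In one dimension, the secant equation determines the L-BFGS estimate, whatever the memory length.
After a nonzero step on a quadratic $\ell_t$, it forces $B_{t+1}=\ell_t''$.
A zero step supplies no curvature pair.
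In (a) and (b) we start from $B_1=1$.

\medskip\noindent\textbf{(a) The insertion rule.}
On $W=[0,1]$, let $\ell_t(w)=\frac12(w-1)^2$ for odd $t$ and $\ell_t(w)=w^2$ for even $t$.
Starting from $w_1=0$, we get $w_2=1$ and $w_3=0$.
For odd $t\ge3$,
\[
w_{t+1}=w_t+\frac{1-w_t}{2t},\qquad w_{t+2}=\frac{t-1}{t+1}\,w_{t+1}.
\]
If $0\le w_t\le\frac15$, both steps are nonzero and stay in $W$, and
\[
0\le w_{t+2}\le\frac{(t-1)(t+2)}{5t(t+1)}<\frac15 .
\]
By induction, $0\le w_t\le\frac15$ and $w_{t+1}\ge w_t$ for every odd $t$.
Rounds $t$ and $t+1$ therefore cost the learner at least
\[
\tfrac12(w_t-1)^2+w_t^2=\tfrac13+\tfrac32\bigl(w_t-\tfrac13\bigr)^2\ge\tfrac13+\tfrac2{75}.
\]
They cost the comparator $w^*=\frac13$ exactly $\frac13$.
Summing over the $T/2$ pairs gives $R_T\ge T/75$.

\medskip\noindent\textbf{(b) The deletion rule.}
On $W=[-1,1]$, let $\ell_t(w)=\frac12w^2$ and $w_1=1$.
Then $B_t=1$ throughout, and the iterate reaches $w^*=0$ in one round.
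The deleted loss has zero gradient there, so the deletion only adds $\xi$.
With or without projection, $w_{n+1}^2\ge\min(1,\xi^2)$.
Afterwards $w_{t+1}=(1-1/t)w_t$, so $w_t=\frac n{t-1}w_{n+1}$ for $t>n$.
Each of the rounds $n+1,\dots,2n$ thus has regret at least $w_{n+1}^2/8$, and no round has negative regret.

\medskip\noindent\textbf{(c) The range of $c$.}
Choose $n$ with $2(1+2/\sqrt n)^2<c$, and let $W$ be the disc of radius $1/\sqrt n$ about the origin.
Take $\ell_t(w)=\frac\lambda2\|w-p_t\|^2$ with $\lambda=c$, so that L-BFGS started at $cI$ remains at $cI$.
(If $B_t$ denotes the inverse estimate, take $\lambda=1/c$.)

Let $\bar p_t$ be the mean of $p_1,\dots,p_t$, and set $p_1=\dots=p_n=0$.
For $t>n$, choose a unit vector $v_t\perp\bar p_{t-1}$ with $\langle v_t,w_t\rangle\le0$, and set $p_t=\bar p_{t-1}+v_t$.
The learner is deterministic, so this stream can be fixed in advance.
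By orthogonality, $\|\bar p_t\|^2=\sum_{n<s\le t}s^{-2}\le1/n$.
Thus $w^*=\bar p_T\in W$, and we may take $G=\lambda(1+2/\sqrt n)$.

For $t>n$ we have $\|w_t-p_t\|\ge\langle v_t,p_t-w_t\rangle\ge1$.
In the same round, $\sum_{s\le t}\|p_s-\bar p_t\|^2$ increases by only
\[
(t-1)\|\bar p_t-\bar p_{t-1}\|^2+\|p_t-\bar p_t\|^2=1-\frac1t .
\]
Therefore $R_T\ge\frac\lambda2\sum_{n<t\le T}1/t=\frac\lambda2\ln T-O(1)$.
Our choice of $n$ gives $G^2/(\lambda c)<\lambda/2$, so \eqref{star} fails for large $T$.
\end{proof}

\end{document}
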